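# Information Relaxations, Integrality, and the Limits of Gradient Penalties

Claude

*Autonomous unpublished manuscript*

Brown and Smith (2014) showed that, in a convex stochastic dynamic program, a perfect information relaxation with a suitable linear penalty gives a tight bound. They also applied these gradient penalties to network revenue management, where actions are binary. We ask how far richer penalties can improve the bounds in that model. We consider penalties that have mean zero under every feasible nonanticipative policy and are either polynomials in the actions or linear combinations of arbitrary scenario-independent features of the actions. The coefficients may depend on the scenario in any way.

With unit capacities, independent requests, and at most $k$ legs per itinerary, the bound with no penalty is known to be within a factor $k+1$ of the optimal revenue. For each large $k$, we construct arbitrarily large instances of this kind, with $L$ legs and time-varying demand, in which every such penalty of degree at most $c_kL$, or with at most $2^{c_kL}$ features, is off by a factor $k^{1-o(1)}$. A second family of unit-capacity instances shows that a gap proportional to $L$ survives linear degree and exponentially many features even on one-hub networks.

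*Subject classifications*: dynamic programming; information relaxations; duality gaps; network revenue management.

## 1. Introduction

An information relaxation bounds the value of a stochastic dynamic program (DP) by letting the decision maker (DM) see the future and charging a penalty for using that knowledge. When such a bound is far from the value of a heuristic, either the heuristic or the penalty may be at fault. Before searching for a better penalty, it helps to know what a given class of penalties can achieve.

For convex DPs, Brown and Smith (2014) settled this question: a first-order approximation of the optimal value function, with properly selected gradients, gives a tight bound. Their network revenue management example is not convex, since each request is accepted or rejected in full. Gradient penalties nevertheless left gaps below 1% in their experiments. One might hope to remove what remains by adding higher-order terms, or by linearizing in better coordinates.

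We show that, in the worst case, these refinements achieve almost nothing. We study penalties that have *no slack*, meaning mean zero under every feasible nonanticipative policy. We measure a penalty by its *degree* as a polynomial in the actions, or by its *rank*, the number of scenario-independent features of the actions needed to express it. The features may be tailored to the instance, and the inner problems are solved exactly as integer programs.

Our instances have unit capacities, unit fares, and independent requests with time-varying probabilities. In the first example, itineraries have at most $k$ legs, so the zero penalty is within a factor $k+1$ of the optimal value. No-slack penalties of degree up to $c_kL$, or rank up to $2^{c_kL}$, are still off by a factor $k^{1-o(1)}$. The exponent of $k$ is therefore best possible. For fixed $k$, so are the orders of the degree and of the logarithm of the rank.

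The second example has a single hub, like the first network tested by Brown and Smith. With gradient penalties, its inner problems are bipartite matching problems, so their linear relaxations have integer solutions. The gap is nonetheless at least $cL$ for no-slack penalties of degree up to $cL$ or rank up to $2^{cL}$, where $c>0$ is a small absolute constant.

Section 2 sets out the model, and §3 develops the method of proof. The examples are in §§4 and 5, and §6 concludes.

### 1.1. Literature Review

The duality framework is that of Brown, Smith, and Sun (2010). Linear penalties correspond to Lagrange multipliers for nonanticipativity constraints. Dentcheva and Römisch (2004) and Daryalal et al. (2024) study this dual for nonconvex problems. Dey et al. (2018) give two-stage packing problems in which convexifying each scenario separately loses a factor approaching two.

The closest work on richer penalties is Cifuentes et al. (2024). They dualize consistency constraints on monomials, prove that the top level of the resulting hierarchy has no gap, and bound the gap from above at intermediate levels for packing and covering problems. We bound the gap from below and allow arbitrary features as well as monomials.

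Gaps for the zero penalty are lower bounds for prophet inequalities. Building on Babaioff et al. (2007), Kleinberg and Weinberg (2012) obtained a factor $\Omega(\sqrt k)$. Fotakis et al. (2026) recently obtained $\Omega(k/\log k)$ with unequal fares and $ke^{-O(\sqrt{\log k})}$ with unit fares. Those results concern the unpenalized bound. We obtain the latter rate against all no-slack penalties of linear degree or exponential rank, using a combinatorial device from their paper (Lemma 4.1 below). We know of no earlier lower bound for these classes of penalties.

Several other ingredients are borrowed. Sparse parity systems are a standard source of gaps for lift-and-project hierarchies (Grigoriev 2001, Schoenebeck 2008). There, the local distributions need not come from feasible solutions, whereas we need feasible solutions in each scenario. Lemma 3.2 resembles the discrepancy method in communication complexity and uses the barycentric spanners of Awerbuch and Kleinberg (2008). The encoding of Boolean variables by pairs of resources in §5 follows hardness proofs for online matching (Papadimitriou et al. 2021; see also Teng and Yang 2026). Our results need no complexity assumption.

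## 2. The Basic Framework

### 2.1. The Primal Problem

We use the model of Topaloglu (2009) and Brown and Smith (2014, §4.1). There are $L$ legs, $I$ itineraries, and $T$ periods. Throughout, each leg has one seat. Itinerary $i$ uses a nonempty set of legs and pays a fare $r_i\ge 0$. The requests $i_1,\dots,i_T$ are independent, and their distributions may vary over time.

A *scenario* $\omega$ is a request sequence of positive probability. The feasible set $A(\omega)$ consists of those $\mathbf a\in\{0,1\}^T$ whose accepted itineraries are pairwise disjoint. The revenue is $r(\mathbf a,\omega)=\sum_t r_{i_t}a_t$. A policy is *nonanticipative* if $a_t$ depends only on the history $\omega_t=(i_1,\dots,i_t)$. We write $V_0$ for the largest expected revenue of a feasible nonanticipative policy.

### 2.2. Penalties

A penalty $\pi(\mathbf a,\omega)$ has *no slack* if $\mathbb E[\pi(\alpha(\omega),\omega)]=0$ for every feasible nonanticipative policy $\alpha$. It then gives the bound

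$$V_0\le U(\pi):=\mathbb E\Big[\max_{\mathbf a\in A(\omega)}\{r(\mathbf a,\omega)-\pi(\mathbf a,\omega)\}\Big].$$

All penalties constructed by Brown and Smith have no slack. These include the gradient penalties and the penalties

$$\pi(\mathbf a,\omega)=\sum_t\big\{\hat V_t(\mathbf c_t,i_t)-\mathbb E[\hat V_t(\mathbf c_t,\tilde i_t)]\big\},\tag{1}$$

where $\hat V_t$ is an approximate value function, $\mathbf c_t$ is the capacity remaining before period $t$, and the expectation is over the period-$t$ request. Some restriction of this kind is necessary. The affine penalty $r-V_0$ is dual feasible and tight, but verifying its feasibility is the original problem.

We say that $\pi$ has *degree at most $d$* if, for each $\omega$, it agrees on $A(\omega)$ with a polynomial of degree at most $d$. It has *rank at most $K$*, for an integer $K\ge1$, if there are real functions $\theta_\kappa$ and $\phi_\kappa$ with

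$$\pi(\mathbf a,\omega)=\sum_{\kappa=1}^K\theta_\kappa(\omega)\phi_\kappa(\mathbf a)\qquad\text{whenever }\mathbf a\in A(\omega).\tag{2}$$

A gradient penalty has degree at most one, whatever approximate value function, gradient selection, or reoptimization scheme produced it. Linearizing instead in $K$ fixed coordinates $\phi_1(\mathbf a),\dots,\phi_K(\mathbf a)$ gives rank at most $K+1$.

### 2.3. Benchmarks

The following guarantees show how large a lower bound could be.

**Proposition 2.1.**

(i) *Zero penalty. If itineraries have at most $k$ legs, then $U(0)\le(k+1)V_0$.*

(ii) *Ideal penalty. Some no-slack penalty of degree at most $L$ and rank at most $2^T$ has $U(\pi)=V_0$.*

(iii) *Intermediate degrees. For $1\le d\le L$, some no-slack penalty of degree at most $d$ has $U(\pi)\le(L/d+2)V_0$.*

*Proof.* Correa et al. (2024) prove that, when independent buyers want bundles of at most $k$ items, suitable posted item prices yield at least $1/(k+1)$ of the expected hindsight-optimal welfare. This gives (i).

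With the optimal value functions, (1) satisfies $\max_{\mathbf a}(r-\pi)=V_0$ in every scenario (Brown and Smith 2014, Proposition 2.2). Every penalty has rank at most $2^T$. By Möbius inversion, any function on a downward-closed family of sets of size at most $d$ is a polynomial of degree at most $d$. Since at most $L$ requests can be accepted, (ii) follows.

For (iii), call an itinerary long if it has more than $L/d$ legs. Take the ideal penalty for the problem in which only long requests may be accepted, and evaluate it at $\mathbf a$ with the short acceptances deleted. This penalty has no slack. It has degree at most $d$, since at most $d$ long requests fit. Long revenue minus this penalty is at most $V_0$ in every scenario. By (i), the expected hindsight revenue from short requests is at most $(L/d+1)V_0$. □

## 3. Lower Bounds from Revised Decisions

To bound $U(\pi)$ from below, we let the DM revise her past decisions after seeing new requests. We choose revisions that a simple penalty cannot detect.

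Fix a no-slack penalty $\pi$. Let $Z(\omega)$ be the optimal value of the inner problem, and put $N(\mathbf a,\omega)=\pi(\mathbf a,\omega)+Z(\omega)$. Then

$$N(\mathbf a,\omega)\ge r(\mathbf a,\omega)\ge0\qquad\text{for }\mathbf a\in A(\omega),\tag{3}$$

and $N$ has mean $U(\pi)$ under every feasible nonanticipative policy. If $\mathbf a$ vanishes after period $t$ and is feasible for the history $\omega_t$, define

$$N_t(\mathbf a)=\mathbb E[N(\mathbf a,\omega)\mid\omega_t].$$

If $\pi$ has degree at most $d$, so does $N_t$. If $\pi$ has rank at most $K$, then $N_t$ has rank at most $K+1$ as a function of $(\mathbf a,\omega_t)$.

**Lemma 3.1 (Continuations).** *Fix $\omega_t$ and $\mathbf a$ as above. Under any feasible nonanticipative continuation of $\mathbf a$, the conditional mean of $N$ given $\omega_t$ is $N_t(\mathbf a)$.*

*Proof.* Consider the policy that follows $\mathbf a$ while the requests match $\omega_t$, and rejects everything after a mismatch or after period $t$. Modify it to use the given continuation when the history is $\omega_t$. Both policies are feasible and nonanticipative, so $N$ has the same mean under each. They differ only on that history. □

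For a probability distribution $\mu$ on a finite set $X$, write $\mu[f]$ for the mean of $f$. Let $\xi$ be a random variable with finitely many values. A family $\nu_\xi$ of distributions on $X$ is a *$\lambda$-revision* of $\mu$ if

$$\mathbb E\,\big|\nu_\xi[f]-\mu[f]\big|\le\lambda\qquad\text{for every fixed }f:X\to[-1,1].$$

Each $\nu_\xi$ may be far from $\mu$. We require only that no single test detect the difference for many values of $\xi$.

**Lemma 3.2 (Revisions).** *Let $\nu_\xi$ be a $\lambda$-revision of $\mu$, with $0<\lambda\le1$. Let $M(x,\xi)\ge0$ be a matrix of rank at most $K$, where $K\ge1$, and put $m(x)=\mathbb E[M(x,\xi)]$. For every $B>0$,*

$$\mathbb E\,\nu_\xi[\min\{M(\cdot,\xi),B\}]\le\mu[\min\{m,B\}]+3BK\sqrt\lambda .$$

*Proof.* Let $X'=\{x:m(x)<B\}$. The rows outside $X'$ contribute at most $B\mu(X\setminus X')+B\lambda$ to the left side.

The rows in $X'$ span a space of dimension $K'\le K$. Fix coordinates on this space, and choose rows $x_1,\dots,x_{K'}\in X'$ with the largest absolute determinant. By Cramer's rule,

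$$M(x,\xi)\mathbf 1_{X'}(x)=\sum_{\kappa}f_\kappa(x)M(x_\kappa,\xi),\qquad |f_\kappa|\le1 .$$

By Markov's inequality, $|\nu_\xi[f_\kappa]-\mu[f_\kappa]|\le\sqrt\lambda$ for all $\kappa$, except on an event of probability at most $K\sqrt\lambda$. That event contributes at most $BK\sqrt\lambda$. Outside it,

$$\nu_\xi[M\mathbf 1_{X'}]\le\mu[M\mathbf 1_{X'}]+\sqrt\lambda\sum_\kappa M(x_\kappa,\xi).$$

The right side is always nonnegative, and its mean is at most $\mu[m\mathbf 1_{X'}]+BK\sqrt\lambda$. Adding the three contributions gives the result. □

The lemma needs no bound on the entries of $M$, which is why the coefficients in (2) can be arbitrary.

Our revisions come from sparse linear codes in the style of Gallager (1962). For a vector $y$ and a set $\Gamma$ of indices, write $y(\Gamma)=\sum_{v\in\Gamma}y_v$.

**Lemma 3.3 (Sparse Codes).** *Let $n,D,d,w$ be positive integers with $D\mid n$, $d\le n/D$, $w\ge2$, and*

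$$\frac{en}{d}\Big(\frac{edD}{2n}\Big)^{w/2}\le\frac12 .$$

*Put $h=wn/D$. There are sets $\Gamma_1,\dots,\Gamma_n\subseteq\{1,\dots,h\}$ of size $w$, with each index in exactly $D$ of them, such that any $d$ of their incidence vectors are linearly independent over $\mathbb F_2$.*

*Proof.* See Appendix A.1. □

Consequently, if $G$ is a finite vector space over $\mathbb F_2$ and $y$ is uniform on $G^h$, any $d$ of the sums $y(\Gamma_s)$ are independent and uniform on $G$.

## 4. Example: Itineraries with at Most $k$ Legs

Our main result is the following.

**Proposition 4.1.** *There is an absolute constant $C$ such that, for every power of two $R\ge8$ and every integer $d\ge1$, there are an integer $n$ and an instance with unit capacities, unit fares, and independent requests that satisfy the following.*

(i) *Size. Itineraries have at most $Re^{C\sqrt{\log R}}$ legs. Also, $d\le L\le dR^3e^{C\sqrt{\log R}}$ and $T,I\le d\,2^{CR\log^2R}$.*

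(ii) *Values. $V_0\le4n$ and $U(0)\le Rn$.*

(iii) *Penalized bounds. $U(\pi)\ge(R-1)n$ for every no-slack penalty of degree at most $d$ or rank at most $2^{d/2}/(12R^2)$.*

Thus none of these penalties improves on the zero penalty by more than a fraction $1/R$.

**Corollary 4.1.**

(i) *For each sufficiently large $k$, there are $c_k>0$ and instances with arbitrarily large $L$, at most $k$ legs per itinerary, and $T,I=O_k(L)$, in which*

$$U(\pi)\ge ke^{-O(\sqrt{\log k})}\,V_0$$

*for every no-slack penalty of degree at most $c_kL$ or rank at most $2^{c_kL}$.*

(ii) *Over unit-capacity instances with at most $L$ legs, the worst-case ratio of the best no-slack degree-$d$ bound to $V_0$ lies between $(L/d)^{1/3-o(1)}$ and $L/d+2$, as $L/d\to\infty$.*

*Proof.* For (i), take the largest power of two $R$ with $Re^{C\sqrt{\log R}}\le k$ and let $d$ grow. For (ii), take the largest with $dR^3e^{C\sqrt{\log R}}\le L$, and use Proposition 2.1(iii) for the upper bound. □

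The instance has $n$ sites and $R$ rounds. The first sale at a site commits the DM to a *seed* for that site. Each request carries a random *label*, and a later sale at the site is possible only if it explains that label by a word of a sparse code. The code has so few words that a nonanticipative DM can explain few labels. With hindsight, she can choose seeds whose labels form codewords. Since codewords look locally uniform, a simple penalty does not notice this choice.

### 4.1. The Model

We need two devices for forcing accepted requests to agree. The first is a form of Theorem 4 of Fotakis et al. (2026). Both are proved in the appendix.

**Lemma 4.1 (Equality Tests).** *For $p\ge2$, there is a set of $p^2e^{O(\sqrt{\log p})}$ legs with subsets $F(u,x)$ of size $pe^{O(\sqrt{\log p})}$, indexed by $u\in\mathbb Z_p$ and $x\in\{0,1\}^p$, with the following property. For $u\ne u'$, the sets $F(u,x)$ and $F(u',x')$ are disjoint if and only if $x=x'$.*

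We call a fresh copy of these legs a *test of order $p$*. It has at most $p$ participants. Participant $u$ *presents* a string $x$, padded to $p$ bits, by using the legs $F(u,x)$.

**Lemma 4.2 (Approximate Agreement).** *If $2^w\ge2wDm^2$, a set of $Dm$ elements has $w$ partitions into groups of size $D$ with the following property. Suppose some elements are assigned values, and assigned elements that share a group have equal values. Then all but at most $wm$ of the assigned elements have one common value.*

Write $R=2^\ell$ and set

$$w=8\ell,\qquad G=\mathbb F_2^w,\qquad Q=|G|=R^8,\qquad D=w^2R\ell,\qquad n=6Dd,\qquad h=wn/D.$$

Since $\ell\ge3$, we have

$$Q\ge wDR^2/2\ge768D\qquad\text{and}\qquad whR\ell/2=n/2.\tag{4}$$

Lemma 3.3 applies because $6eD(e/12)^{w/2}\le6eD/Q\le1/2$. Fix the resulting sets $\Gamma_1,\dots,\Gamma_n$.

A *split* $J=(J^-,J^+)$ consists of the left and right halves of a dyadic subinterval of $\{1,\dots,R\}$ of length at least two. Each round belongs to $\ell$ splits, and $\sum_J|J^-|=\sum_J|J^+|=R\ell/2$. For $j<j'$, exactly one split $J(j,j')$ has $j\in J^-$ and $j'\in J^+$.

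**Periods.** A *cell* is a pair $(j,s)$ consisting of a round $j\le R$ and a site $s\le n$. A *proposal* for this cell is

$$\sigma=\big(x,\ (u_{j',v})_{j'<j,\ v\in\Gamma_s}\big),$$

with seed $x\in G^{R+3}$ and entries $u_{j',v}\in G$. There is one period $(j,s,\sigma)$ for every cell and proposal. Periods are ordered by round, and in any fixed way within a round. The request in each period carries an independent label, uniform on $G$, and pays one.

**Legs.** The period and its label determine the itinerary as follows.

(a) Each cell has a leg that all of its requests use.

(b) The $R$ cells of each site share a test of order $D$. Each request presents its seed.

(c) For $j<j'$, the cells $(j,s)$ and $(j',s)$ share a test of order $w$. A request of the earlier cell presents its label. A request of the later cell presents $\sum_{v\in\Gamma_s}u_{j,v}$.

(d) For each split $J$ and index $v\le h$, consider the $D|J^+|$ cells $(j,s)$ with $j\in J^+$ and $v\in\Gamma_s$. Group them by Lemma 4.2 with $m=|J^+|$, as (4) permits. Each group shares a test of order $D$, in which a request presents $(u_{j',v})_{j'\in J^-}$.

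The strings in (b) and (d) have at most $(R+3)w\le D$ bits. A set of requests is feasible exactly when it has at most one request per cell and the strings presented in each test agree. In particular, $U(0)\le Rn$.

There are $nR$ legs in (a), $n$ tests in (b), at most $nR^2$ tests in (c), and, by (4), $n/2$ tests in (d). A cell takes part in at most $1+\ell w^2$ tests of order $D$ and fewer than $R$ tests of order $w$. Also, $T\le nRQ^{R+3+wR}$ and $I\le QT$. Since $D=64R\ell^3$, Lemma 4.1 gives Proposition 4.1(i).

### 4.2. The Optimal Value

*Proof of Proposition 4.1(ii).* Fix a deterministic feasible nonanticipative policy. Let $j_s$ be the first round with a sale at site $s$, with $j_s=\infty$ if there is none. Let $x_s$ be the seed of that sale. By (b), all sales at the site have this seed.

Consider arrays $Y=(Y^J_{j,v})$ with entries in $G$, indexed by splits $J$, rounds $j\in J^-$, and indices $v\le h$. By (4), there are $Q^{hR\ell/2}=2^{n/2}$ such arrays. For $j>j_s$, define the proposal

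$$\sigma^Y_{js}=\big(x_s,\ (Y^{J(j',j)}_{j',v})_{j'<j,\ v\in\Gamma_s}\big).$$

Call $(j,s)$ *lucky for $Y$* if $j>j_s$ and the label in period $(j,s,\sigma^Y_{js})$ equals $\sum_{v\in\Gamma_s}Y^J_{j,v}$ for some split with $j\in J^-$. Let $\Lambda(Y)$ be the number of lucky cells.

Fix $Y$ and condition on the rounds before $j$. The sites with $j_s<j$ and their seeds are then known. The corresponding cells in round $j$ are lucky independently, each with probability at most $\ell/Q$. Hence

$$\mathbb E\big[2^{\Lambda(Y)}\big]\le(1+\ell/Q)^{nR}\le2^{n/2}.$$

Jensen's inequality now gives

$$\mathbb E\big[\max_Y\Lambda(Y)\big]\le\log_2\sum_Y\mathbb E\big[2^{\Lambda(Y)}\big]\le n .$$

Next, fix a scenario and apply Lemma 4.2 to the accepted requests for each pair $(J,v)$ in (d). After discarding at most $\sum_{J,v}w|J^+|=n/2$ sales, the remaining sales agree with a single array $Y$.

Consider a remaining sale in a cell $(j,s)$ with $j>j_s$. Its proposal is $\sigma^Y_{js}$. If a later sale at site $s$ also remains, then (c) shows that $(j,s)$ is lucky for $Y$. So at most two remaining sales per site are in cells that are not lucky. Revenue is therefore at most $n/2+2n+\max_Y\Lambda(Y)$, and $V_0\le4n$. □

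### 4.3. Dual Bounds

*Proof of Proposition 4.1(iii).* We construct a sequence of revised decisions, bound its revenue, and show that the penalty cannot detect the revisions.

**Step 1: The revised decisions.** Draw $y_1,\dots,y_R$ uniformly from $G^h$, independently of each other and of the labels. Write

$$\sigma_{js}(x)=\big(x,\ (y_{j',v})_{j'<j,\ v\in\Gamma_s}\big).$$

Call a map into $G$ *balanced* if it takes every value equally often. Start with $S_{0s}=G^{R+3}$. In round $j$, do the following at each site $s$.

1. For $x\in S_{j-1,s}$, let $g_{js}(x)$ be the label in period $(j,s,\sigma_{js}(x))$.
2. Using fresh randomness, choose $\bar g_{js}$ uniformly among the balanced maps $S_{j-1,s}\to G$ that differ from $g_{js}$ at the fewest points.
3. Keep the seeds $S_{js}=\{x\in S_{j-1,s}:\bar g_{js}(x)=y_j(\Gamma_s)\}$.

Thus $|S_{j-1,s}|=Q^{R+4-j}\ge Q^4$. Let $\mathcal H_j$ record the labels, the maps $\bar g$, and the vectors $y$ of rounds $1,\dots,j$.

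Given $\mathcal H_{j-1}$, the $g_{js}$ are independent uniformly random maps. The rule for choosing $\bar g_{js}$ commutes with permutations of $S_{j-1,s}$, and these act transitively on balanced maps. So the $\bar g_{js}$ are independent uniformly random balanced maps.

Let $X_j=\prod_sS_{js}$, and let $\mu_j$ be uniform on $X_j$. For $\mathbf x\in X_{j-1}$, define the action vector $\mathbf a^j(\mathbf x)$ as follows. For each site $s$ and round $j'\le j$, it accepts in period $(j',s,\sigma_{j's}(x_s))$ provided that

$$g_{j''s}(x_s)=\bar g_{j''s}(x_s)\quad\text{for all }j''<j'.\tag{5}$$

It rejects in all other periods. Put $\mathbf a^0=\mathbf 0$.

The map $\mathbf a^j$ is determined by $\mathcal H_{j-1}$, and it agrees with $\mathbf a^{j-1}$ before round $j$. Moreover, $\mathbf a^j(\mathbf x)$ is feasible whatever the labels in rounds $j,\dots,R$. Constraints (a), (b), and (d) hold by construction. For (c), suppose site $s$ has sales in rounds $j''<j'\le j$. By (5) and $x_s\in S_{j''s}$, the earlier label is $y_{j''}(\Gamma_s)$, which is what the later request presents.

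**Step 2: Revenue.** Let $m=|S_{j-1,s}|$. The maps $g_{js}$ and $\bar g_{js}$ differ at

$$\frac12\sum_{z\in G}\Big|\,|g_{js}^{-1}(z)|-m/Q\,\Big|$$

points. Each term in the sum has mean at most $\sqrt{m/Q}$. The expected fraction of altered points is therefore at most $\frac12\sqrt{Q/m}\le1/Q$.

Averaging the uniform distribution on $S_{js}$ over $y_j$ gives the uniform distribution on $S_{j-1,s}$. Apply this from round $R$ back to round $j$. It shows that a seed drawn uniformly from $S_{Rs}$ had its round-$j$ label altered with probability at most $1/Q$. A site whose seed has no altered label makes $R$ sales, so

$$\mathbb E\,\mu_R[r(\mathbf a^R(\cdot),\omega)]\ge Rn(1-R/Q)\ge Rn-n/2.\tag{6}$$

**Step 3: Each round is a revision.** Condition on $\mathcal H_{j-1}$. Let $\xi$ consist of the round-$j$ labels and the maps $\bar g_{js}$. Put $\mu=\mu_{j-1}$, and let $\nu_\xi$ be the average of $\mu_j$ over $y_j$. We claim:

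(A) For every $\xi$, any $d$ coordinates of $\mathbf x$ have the same joint law under $\nu_\xi$ as under $\mu$.

(B) The family $\nu_\xi$ is a $2^{-d}$-revision of $\mu$.

Claim (A) holds because the maps are balanced and any $d$ of the sums $y_j(\Gamma_s)$ are independent and uniform.

For (B), write $\chi_\gamma(z)=(-1)^{\gamma\cdot z}$ for $\gamma,z\in G$. The density of $\nu_\xi$ with respect to $\mu$ is

$$\mathbb E_{y_j}\prod_sQ\,\mathbf 1\{\bar g_{js}(x_s)=y_j(\Gamma_s)\}
=\sum_{\boldsymbol\gamma\in G^n}\Big(\mathbb E_{y_j}\prod_s\chi_{\gamma_s}(y_j(\Gamma_s))\Big)\prod_s\chi_{\gamma_s}(\bar g_{js}(x_s)).$$

The coefficient in parentheses is always zero or one. It is one for $\boldsymbol\gamma=0$, and zero if $\boldsymbol\gamma$ has between $1$ and $d$ nonzero entries.

For $\gamma\ne0$, the function $\chi_\gamma\circ\bar g_{js}$ is uniform among sign functions on $m$ points that sum to zero. Its correlation $\rho(x,x')$ at two points is $1$ if $x=x'$ and $-1/(m-1)$ otherwise. Thus $|\rho|$ has mean $2/m$ at two independent uniform points.

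Fix $f$ with $|f|\le1$, and let $\boldsymbol\gamma$ have $t$ nonzero entries. With $\mathbf x,\mathbf x'$ drawn independently from $\mu$,

$$\mathbb E_\xi\Big(\mu\Big[f\prod_s\chi_{\gamma_s}\circ\bar g_{js}\Big]\Big)^2
=\mathbb E\Big[f(\mathbf x)f(\mathbf x')\prod_{s:\gamma_s\ne0}\rho(x_s,x'_s)\Big]\le(2/m)^t .$$

Summing over $\boldsymbol\gamma$, and using $n/d=6D$, $m\ge Q^4$, and (4), we obtain

$$\mathbb E\,|\nu_\xi[f]-\mu[f]|\le\sum_{t>d}\binom nt\Big(Q\sqrt{2/m}\Big)^t\le\sum_{t>d}\Big(\frac{6\sqrt2\,eD}{Q}\Big)^t\le2^{-d}.$$

This proves (B).

**Step 4: The bound.** Let $t_j$ be the last period of round $j$, with $t_0=0$. For $B\in[Rn,\infty]$, put

$$b_j=\mathbb E\,\mu_j\big[\min\{N_{t_j}(\mathbf a^j(\cdot)),B\}\big].$$

Then $b_0\le U(\pi)$. Since revenue never exceeds $Rn$, (3) and (6) give $b_R\ge Rn-n/2$.

Condition on $\mathcal H_{j-1}$ and consider the matrix $M(\mathbf x,\xi)=N_{t_j}(\mathbf a^j(\mathbf x))$, with rows indexed by $X_{j-1}$. By Step 1, all its entries are defined and nonnegative, and it does not depend on $y_j$. By Lemma 3.1, its row means are $N_{t_{j-1}}(\mathbf a^{j-1}(\mathbf x))$.

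Suppose $\pi$ has degree at most $d$, and take $B=\infty$. Each coordinate of $\mathbf a^j(\mathbf x)$ depends on a single seed. So $M(\cdot,\xi)$ is a sum of functions of at most $d$ seeds, and (A) gives $b_j=b_{j-1}$. Hence $U(\pi)\ge Rn-n/2$.

Suppose instead that $\pi$ has rank at most $K\le2^{d/2}/(12R^2)$, and take $B=Rn$. Then $M$ has rank at most $K+1\le2K$. By (B) and Lemma 3.2,

$$b_j\le b_{j-1}+6RnK\,2^{-d/2}\le b_{j-1}+\frac n{2R}.$$

Summing over the rounds gives $U(\pi)\ge(R-1)n$. □

## 5. Example: A One-Hub Network

We now require every itinerary to consist of one leg into a hub and one leg out of it. Here we can also treat penalties of the form (1) in which each $\hat V_t(\cdot,i)$ is a sum of $K$ products of single-leg functions:

$$\hat V_t(\mathbf c,i)=\sum_{\kappa=1}^K\prod_{l=1}^L\psi_{t\kappa l}(c_l,i).\tag{7}$$

Leg-separable approximations, such as the Lagrangian value functions, have this form with $K=L$.

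**Proposition 5.1.** *There is an absolute constant $c>0$ such that, for infinitely many $L$, there is a one-hub instance with unit capacities, unit fares, independent requests, and $T,I=O(L)$, in which*

$$U(\pi)\ge V_0+cL\ge(1+c)V_0$$

*in each of the following cases:*

(i) *$\pi$ has no slack and degree at most $cL$;*

(ii) *$\pi$ has no slack and rank at most $2^{cL}$;*

(iii) *$\pi$ is given by (1) and (7), with $K\le2^{cL}$.*

### 5.1. The Model

Apply Lemma 3.3 with $w=4$, $D=8$, and $n=768d$. Its condition holds because $768e(e/192)^2<1/2$. We have $h=n/2$. Consider the equations over $\mathbb F_2$

$$x_s+\xi_s+y(\Gamma_s)=0,\qquad s=1,\dots,n.\tag{8}$$

There are $5n/2$ variables. Let $W_s$ be the set of six variables in equation $s$.

Each variable $u$ has two inbound legs, $(u,0)$ and $(u,1)$, and one outbound leg $u^*$. Selling the itinerary from $(u,b)$ to $u^*$ *assigns* the value $b$ to $u$. Each equation $s$ has 32 outbound legs $(s,\beta)$, one for each $\beta\in\{0,1\}^{W_s}$ of odd parity.

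Requests arrive in four phases.

1. For each $x_s$, both assigning itineraries are requested, in separate periods.
2. For each $\xi_s$, one of its two assigning itineraries is requested, uniformly at random.
3. For each $y_v$, both assigning itineraries are requested, in separate periods.
4. Each inbound leg $(u,b)$ receives one request. Its outbound leg is uniform among the legs $(s,\beta)$ with $u\in W_s$ and $\beta_u=b$.

In phase 4, each possible outbound leg has probability $p_u=1/16$ if $u$ is an $x$- or $\xi$-variable, and $p_u=1/128$ if $u$ is a $y$-variable. We have $L=79n/2$, $T=9n$, and $I=O(n)$.

### 5.2. The Optimal Value

Each inbound leg is requested only once in phase 4, so it is optimal to accept every feasible request in that phase.

Suppose every variable $u$ has been assigned a value $z_u$. Then $(u,b)$ is free exactly when $b\ne z_u$. The leg $(s,\beta)$ goes unsold with probability

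$$\prod_{u\in W_s}\Big(1-\frac{p_u}2+\frac{p_u}2(-1)^{\beta_u+z_u}\Big).$$

When we expand this product and sum over odd $\beta$, only the terms of degree zero and six in the signs survive. The expected sales on the outbound legs of equation $s$ are therefore

$$32-32\prod_{u\in W_s}\Big(1-\frac{p_u}2\Big)+32\,(-1)^{\sum_{u\in W_s}z_u}\prod_{u\in W_s}\frac{p_u}2 .$$

Each violated equation thus costs $\varepsilon=\prod_{u\in W_s}p_u=2^{-36}$. The total expected revenue given the assignment is $W^*$ minus $\varepsilon$ times the number of violated equations, where $W^*\le5n$ is a constant.

Leaving a variable unassigned cannot help. An additional assigning sale earns one and costs at most one sale in phase 4. We may therefore suppose that every variable is assigned.

Let $\mathcal C=\{(y(\Gamma_s))_s:y\in\mathbb F_2^{n/2}\}$, and let $\Delta(z)$ be the Hamming distance from $z$ to $\mathcal C$. Given $x$ and $\xi$, the best choice of $y$ yields expected total revenue

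$$W^*-\varepsilon\,\Delta(x+\xi).\tag{9}$$

A nonanticipative policy chooses $x$ before seeing $\xi$, so $x+\xi$ is uniform. Its distance to any fixed word is binomial, with mean $n/2$ and subgaussian variance parameter $n/4$. The standard bound for a maximum of subgaussian variables gives

$$\mathbb E[\Delta(x+\xi)]\ge\frac n2-\sqrt{\frac{n\ln|\mathcal C|}2}\ge\frac n2\big(1-\sqrt{\ln2}\big)\ge\frac n{12}.$$

Hence $V_0\le W^*-\varepsilon n/12$.

### 5.3. Dual Bounds

*Proof of Proposition 5.1.* Let $t$ be the last period of phase 2. Let $\mathbf a(x)$ assign $x$ in phase 1, accept all of phase 2, and reject afterward. Put $M(x,\xi)=N_t(\mathbf a(x))$. Each $\mathbf a(x)$ is a feasible nonanticipative policy, so every row of $M$ has mean $U(\pi)$. By Lemma 3.1, (3), and (9),

$$M(x,\xi)\ge W^*-\varepsilon\,\Delta(x+\xi).\tag{10}$$

Let $\mu$ be uniform on $\mathbb F_2^n$, and let $z$ be an independent uniform word of $\mathcal C$.

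Suppose $\pi$ has degree at most $d$. For each $\xi$, any $d$ coordinates of $x=\xi+z$ are independent and uniform. So $M(\cdot,\xi)$ has the same mean under this law as under $\mu$. Since $\Delta(z)=0$, (10) gives $U(\pi)\ge W^*\ge V_0+\varepsilon n/12$.

For the other cases, let $\nu_\xi$ be the law of $\xi+z+\eta$, where the entries of $\eta$ are independent Bernoulli variables with mean $1/24$. For $|f|\le1$, Fourier expansion gives

$$\nu_\xi[f]-\mu[f]=\sum_{\gamma\in\mathcal C^\perp\setminus\{0\}}\hat f(\gamma)\,(11/12)^{|\gamma|}(-1)^{\gamma\cdot\xi}.$$

Every $\gamma$ in this sum has more than $d$ nonzero entries. By Parseval's identity, $\nu_\xi$ is an $(11/12)^d$-revision of $\mu$.

Under $\nu_\xi$, the mean of $\Delta(x+\xi)$ is at most $n/24$. If $M$ has rank at most $K'$, then (10) and Lemma 3.2 with $B=W^*$ give

$$U(\pi)\ge W^*-\frac{\varepsilon n}{24}-15nK'(11/12)^{d/2}.$$

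It follows that

$$U(\pi)\ge V_0+\frac{\varepsilon n}{48}\qquad\text{whenever }K'\le\frac{\varepsilon}{720}(12/11)^{d/2}.\tag{11}$$

For a penalty of rank at most $K$, we may take $K'=K+1$.

In case (iii), the phase-1 terms of (1) vanish, and the terms after phase 2 have conditional mean zero. The term for the period $\tau$ that reveals $\xi_s$ is

$$\tfrac12(-1)^{\xi_s}\big(\hat V_\tau(\mathbf c_\tau,i^0)-\hat V_\tau(\mathbf c_\tau,i^1)\big),$$

where $i^b$ is the itinerary that assigns $b$ to $\xi_s$. Each coordinate of $\mathbf c_\tau$ depends only on $x$ or only on $\xi$. Each product in (7) therefore has rank at most one, and we may take $K'=2nK+1$.

Since $L$ and $n$ are constant multiples of $d$, all three cases follow for a small enough $c>0$ and all large $d$. Finally, $V_0\le L$ gives the multiplicative form. □

## 6. Conclusions

The tightness of gradient penalties depends strongly on convexity. With indivisible seats, a tight no-slack penalty can require degree linear in the size of the network and exponentially many features, even with one hub. For unit capacities and itineraries of at most $k$ legs, no-slack penalties below the thresholds of Corollary 4.1 improve the worst-case ratio of the zero penalty by at most a factor $k^{o(1)}$.

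These are worst-case results, and they do not conflict with the small gaps that Brown and Smith observed. The constant in §5 is very small, and the horizon in §4, though linear in $L$, grows very rapidly with $k$. The results concern perfect information relaxations and, apart from Proposition 5.1(iii), features that do not depend on the scenario. Some such limit on features is unavoidable, since the ideal penalty is itself a single scenario-dependent feature. The exact exponent in Corollary 4.1(ii) remains open, as does the case of stationary demand.

## Appendix. Proofs for §§3 and 4

In A.1 and A.2, we take $w$ independent uniformly random partitions of $Dm$ elements into $m$ numbered groups of size $D$. In one partition, $t$ given elements all fall within $q$ given groups with probability at most $(q/m)^t$.

### A.1. Proof of Lemma 3.3

Take $m=n/D$, and let $\Gamma_s$ be the set of the $w$ groups containing element $s$. If the incidence vectors of $t$ elements sum to zero, every group contains an even number of those elements. In each partition, they then lie within $\lfloor t/2\rfloor$ groups. For one partition and $t\le d$, this has probability at most

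$$\binom m{\lfloor t/2\rfloor}\Big(\frac t{2m}\Big)^t\le\Big(\frac{et}{2m}\Big)^{t/2}.$$

The probability of a dependency among at most $d$ vectors is therefore at most

$$\sum_{t=1}^d\Big[\frac{en}t\Big(\frac{et}{2m}\Big)^{w/2}\Big]^t\le\sum_{t=1}^d2^{-t}<1,$$

because the bracket is nondecreasing in $t$. □

### A.2. Proof of Lemma 4.2

Say that a collection of groups *encloses* an element if it contains all $w$ of that element's groups. Fix a collection of $t$ groups, where $1\le t\le wm/2$, with $t_\iota$ of them from partition $\iota$. By the arithmetic–geometric mean inequality, it encloses $t$ given elements with probability at most $\prod_\iota(t_\iota/m)^t\le2^{-wt}$.

There are at most $(wm)^t(Dm)^t$ choices of groups and elements. A union bound gives total probability at most $\sum_{1\le t\le wm/2}2^{-t}<1$. So we can choose the partitions such that every collection of $t$ groups in this range encloses fewer than $t$ elements.

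Now color each group that contains an assigned element by that element's value. The elements with a given value are enclosed by the groups of that color. At most one color occupies more than half of the $wm$ groups. The other colors together account for at most $wm$ elements. □

### A.3. Proof of Lemma 4.1

This argument is due to Fotakis et al. (2026), and we include it for completeness.

Let $q=\lceil\sqrt{\ln p}\rceil+2$ and $m=\lceil(qp)^{1/(q-2)}\rceil$. Squared norms on the box $\{0,\dots,m\}^q$ take at most $q(m+1)^2$ values. So the box contains $p$ distinct points $(b_\delta)_{\delta\in\mathbb Z_p}$ of equal norm. Index the bits of $x$ by $p$ points of the box, and put $x_a=0$ at all other $a\in\mathbb Z^q$. For $z\in\{0,\dots,2m\}^q$, define

$$H_z(x)=\sum_{\delta\in\mathbb Z_p}\delta\,x_{z-b_\delta}\pmod p .$$

The legs are the elements of $\{0,\dots,2m\}^q\times\{\pm1\}\times\mathbb Z_p$, and

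$$F(u,x)=\{(z,\epsilon,u+\epsilon H_z(x)):\ z\in\{0,\dots,2m\}^q,\ \epsilon=\pm1\}.$$

Each such set has $2(2m+1)^q\le2\cdot5^q(qp)^{q/(q-2)}=pe^{O(\sqrt{\log p})}$ legs. The total number of legs is $p$ times as large.

Let $u\ne u'$. If $x=x'$, the two sets are disjoint. Otherwise, put $\delta=u'-u$, and let $a$ maximize $\langle a,b_\delta\rangle$ among the positions where $x$ and $x'$ differ. Take $z=a+b_\delta$.

For $\delta'\ne\delta$, equality of the norms gives $\langle z-b_{\delta'},b_\delta\rangle>\langle a,b_\delta\rangle$. So $x$ and $x'$ agree at $z-b_{\delta'}$, and $H_z(x)-H_z(x')=\pm\delta$. For one choice of $\epsilon$, we then have $u+\epsilon H_z(x)=u'+\epsilon H_z(x')$, and the sets intersect. □
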